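# THE ROUND COMPLEXITY OF DECENTRALIZED TYLER ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many communication rounds a network needs to compute Tyler's M-estimator of its pooled data. Suppose that at most $N$ observations in $\mathbb R^d$ satisfy the strict occupancy condition, that the graph is known and has diameter $D$, and that each node broadcasts $M$ real numbers per round. For fixed $d\ge2$, fixed accuracy $\varepsilon\le1$ in Hilbert's projective metric, and $N\ge(8d)^4$, the optimal worst-case expected number of rounds among randomized semialgebraic protocols is
$$\Theta\big(D\,\lceil \log N/\log(2DM)\rceil\big)$$
on every connected graph. The upper bound holds in exact real arithmetic with roots. It is polynomial in $d$, doubly logarithmic in $1/\varepsilon$, and independent of the conditioning of the data. It rests on two structural facts: a balanced transportation problem locates the estimator within distance $O(d\log N)$, and Newton's method on the observation weights has a basin of radius $\Omega(1/d)$ for every admissible dataset. The lower bound allows arbitrary semialgebraic messages and is proved by counting growth rates in a real closed field.

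## 1 INTRODUCTION

Tyler's M-estimator is a standard robust alternative to the sample covariance (Tyler, 1987). For nonzero observations $x_1,\dots,x_N\in\mathbb R^d$, it is the determinant-one positive definite solution $\Sigma^\star$ of
$$\Sigma=\mathcal T(\Sigma):=\frac dN\sum_{s=1}^N\frac{x_sx_s^\top}{x_s^\top\Sigma^{-1}x_s}.\tag{1}$$
When the data are spread over a network, the sample covariance requires one global sum. In (1), every summand depends on the unknown pooled solution, and individual nodes may have no estimator of their own.

Anonymous (2026) introduced a decentralized method, D-MM, for this setting. On a fixed dataset it reaches objective accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ rounds. The constant depends on the initial distance to $\Sigma^\star$ and on a curvature modulus that can be arbitrarily small. This leaves open how much communication the problem itself requires, and whether the geometry of the data is a real obstruction.

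The question is most delicate for the error in the estimator itself. In the four-point family of Anonymous (2026, Section 5.1), $\Sigma^\star=I$. Yet at any fixed positive diagonal matrix, both the objective gap and the residual of (1) tend to zero as the points merge in pairs. Guarantees on those two quantities therefore give no uniform bound on the distance to $\Sigma^\star$.

We show that this distance can be controlled at a cost independent of the geometry, and that the sample size imposes a cost no semialgebraic protocol can avoid. In fixed dimension and accuracy, the answer has the same form as the known bound for a distributed median. Our contributions, all for pooled data satisfying strict occupancy, are the following.

(i) **Uniform Newton convergence.** In logarithmic observation weights, Newton's method converges quadratically from sup-norm distance $\Omega(1/d)$. A short Newton step certifies a small error in the estimator.

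(ii) **Combinatorial localization.** With probability at least $4/5$, a sampled basis, a transportation problem with $d$ sinks, and a max-balancing step give a matrix within Hilbert distance $O(d\log N)$ of $\Sigma^\star$.

(iii) **An upper bound for every dataset.** A zero-error randomized protocol reaches Hilbert distance $\varepsilon\le1$ in $d^{O(1)}D(\lceil\log N/\log(2DM)\rceil+\log\log(4/\varepsilon))$ expected rounds.

(iv) **A lower bound for every graph.** For $N\ge(8d)^4$, every randomized semialgebraic protocol needs $\Omega(D\lceil\log N/\log(2DM)\rceil)$ expected rounds in the worst case, already for $\varepsilon=1$.

The protocol uses a spanning tree and exact real arithmetic, and its polynomial factors in $d$ are large. We make no claim about finite precision, gossip-only implementations, or the optimal dependence on $d$ and $\varepsilon$.

## 2 RELATED WORK

**Tyler estimation and frame scaling.** Franks & Moitra (2020) prove linear convergence of Tyler's iteration for elliptical samples, and Cederberg (2026) gives a deterministic sublinear objective rate. Holmes (2026) describes the slowdown near the occupancy boundary. Solving (1) is equivalent to computing a Forster transform. Diakonikolas et al. (2023) and Dadush & Ramachandran (2024) give strongly polynomial algorithms for making the residual small, the latter in $O(N^3\log(N/\varepsilon))$ iterations. We apply the latter algorithm to a sample of size $d^{O(1)}$. Jambulapati et al. (2025) exploit the Laplacian structure and stability of the Hessian of Barthe's (1998) objective, with a running time that depends on conditioning. Appendix A develops a cut-by-cut form of such stability. Straszak & Vishnoi (2019) prove stability of maximum-entropy distributions with instance-dependent constants; our Lemma A.4 is a uniform version for volume sampling.

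**Distributed selection and real-valued communication.** Kuhn et al. (2008) prove tight bounds of order $D\log N/\log D$ for distributed selection. Their lower bound concerns algorithms that use data items only through comparisons. Our nested hard instances follow the pattern of such selection bounds, and Lemma E.2 transfers the argument to semialgebraic messages. Communication with real numbers goes back to Abelson (1980); see also Grigoriev (2008). The growth-rate count we use is a form of Abhyankar's (1956) inequality.

**Algorithmic ingredients.** The largest-gap move in Appendix C is adapted from Linial et al. (2000). Accelerating assignment problems with few sinks by sampling is an idea of Tokuyama & Nakano (1995). We also use max-balancing (Schneider & Schneider, 1991), a volume-sampling estimate (Avron & Boutsidis, 2013), and the shrinkage form of Tyler's equation (Ollila & Tyler, 2014; Sun et al., 2014).

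## 3 PROBLEM FORMULATION AND PROTOCOL

### 3.1 Pooled Tyler estimation

Throughout, $d\ge2$. Node $i$ holds $N_i\ge0$ observations, and no local condition is imposed.

**Assumption 1 (Strict occupancy).** Every subspace $V$ with $0<\dim V<d$ contains fewer than $N\dim V/d$ of the pooled observations.

Under this assumption $N>d$, and $\Sigma^\star$ exists and is unique (Tyler, 1987; Franks & Moitra, 2020). We measure error by
$$d_{\rm H}(\Sigma,\Sigma')=\log\frac{\lambda_{\max}(\Sigma^{-1}\Sigma')}{\lambda_{\min}(\Sigma^{-1}\Sigma')}.$$
Let $c=d/N$, and let $u_s$ be the unit vector in the direction of $(\Sigma^\star)^{-1/2}x_s$. Then (1) reads
$$c\sum_su_su_s^\top=I.\tag{2}$$

For any finite spanning family of nonzero vectors $x_s$ and any vector $t$ of logarithmic weights, define
$$S(t)=\sum_se^{t_s}x_sx_s^\top,\qquad P_{ss'}(t)=e^{(t_s+t_{s'})/2}x_s^\top S(t)^{-1}x_{s'}.$$
The matrix $P$ is an orthogonal projection of rank $d$. Its diagonal $\tau(t)$ is the vector of leverage scores. The function $f(t)=\log\det S(t)$ has gradient $\tau$. Its Hessian $L=\operatorname{diag}(\tau)-P\circ P$ is the Laplacian of the graph with edge weights $P_{ss'}^2$.

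Call the family *connected* if this graph is connected. This fails exactly when the family lies in the union of two complementary proper subspaces. Under Assumption 1, every family containing the data is therefore connected. The weights $e^{t_s^\star}=c/(x_s^\top(\Sigma^\star)^{-1}x_s)$ satisfy $S(t^\star)=\Sigma^\star$ and $\tau(t^\star)=c\mathbf 1$.

### 3.2 Network model

**Assumption 2 (Network).** The graph is known, undirected and connected, with diameter $D\ge1$. In each synchronous round, every node broadcasts one vector of $M\ge1$ real numbers to its neighbors.

A protocol is *semialgebraic* if, for fixed random seed and local sample sizes, every message, stopping decision and output is a semialgebraic function of the local data and the messages received. No bound is placed on the degrees of these functions or on local computation. The class covers matrix inversion, eigendecomposition and semidefinite programming. It includes D-MM, with $M=d(d+1)/2$.

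Our protocol uses only arithmetic, comparisons, roots of order at most $d$, and uniform random numbers. It communicates by *sweeps* of a breadth-first spanning tree. A sweep of size $k$ delivers at most $k$ items to the root, which then broadcasts at most $k$ items. Each item has $O(d)$ entries. The items delivered are global sums, or the first few records in specified orderings. Ordering by random keys gives uniform samples.

The first $j$ items forwarded by a node depend only on its own records and on the first $j$ items from each child. Pipelining therefore implements a sweep in
$$O\big(d(D+k/M)\big)\ \text{rounds}.\tag{3}$$

### 3.3 A three-stage protocol

The protocol has an integer parameter $K\ge2$ that controls the size of its sweeps. The appendices give the details of each stage.

**Stage 1: choose a basis.** The root collects $O(d^6)$ random observations, adds some fixed vectors, and approximately equalizes their leverage scores. It then draws a basis $B$ by volume sampling.

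**Stage 2: price the basis.** Write $x_s=\sum_{j\in B}a_{sj}x_j$. Split each observation into $d$ *tokens*, and assign every token to a class $j\in B$. Positive prices $p$ *support* an assignment if every token of $s$ lies in a class maximizing $p_ja_{sj}^2$. The assignment is *even* if each class has $N$ tokens.

The network finds an even supported assignment and the numbers
$$C_{ij}=\max\{a_{sj}^2/a_{si}^2:\ s\text{ has a token in class }i\},\qquad i\ne j.$$
The root chooses prices that are *max-balanced*, meaning that
$$\max_{i\in J,\,j\notin J}C_{ij}\frac{p_j}{p_i}=\max_{i\notin J,\,j\in J}C_{ij}\frac{p_j}{p_i}\qquad\text{for all }\emptyset\ne J\subsetneq B.\tag{4}$$
It sets $\Sigma_0=\sum_{j\in B}x_jx_j^\top/p_j$.

**Stage 3: refine the weights.** Fix a connected family and a nonempty set $F$ of *frozen* indices. Write $L^{-1}g$ for the unique vector $h$ that vanishes on $F$ and satisfies $(Lh)_s=g_s$ outside $F$. The Newton step toward target scores $\beta$ is
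$$h=L(t)^{-1}(\beta-\tau(t)),\qquad t^+=t+\log(\mathbf 1+h).\tag{5}$$
Nodes store $e^{t_s}$ and multiply it by $1+h_s$. Starting from $\Sigma_0$, the protocol uses (5) to follow two paths of targets, the second ending at $c\mathbf 1$. It outputs $S(t)$ normalized to determinant one.

The protocol restarts if Stage 1 fails or if Stage 3 exceeds a fixed step budget.

## 4 COMPLEXITY ANALYSIS

We first state the two structural results behind the protocol and derive its cost. We then give the matching lower bound.

### 4.1 An upper bound for every dataset

Set $r=10^{-5}/d$.

**Theorem 4.1 (Uniform Newton basin).** *Consider a connected family, a nonempty frozen set $F$, and the step (5). Call $\bar t$ a solution if $\bar t=t$ on $F$ and $\tau(\bar t)=\beta$ outside $F$. There is at most one solution.*

*(a) If $\|h\|_\infty\le r$, then a solution exists, and*
$$\|t-\bar t\|_\infty\le2\|h\|_\infty,\qquad\|t^+-\bar t\|_\infty\le10^3d\,\|h\|_\infty^2\le\|h\|_\infty/100.$$

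*(b) If a solution satisfies $\|t-\bar t\|_\infty\le r$, then $\|h\|_\infty\le2\|t-\bar t\|_\infty$.*

No spectral gap of $L$ appears. For the data with one frozen index and $\beta=c\mathbf 1$, part (a) gives the certificate $d_{\rm H}(S(t),\Sigma^\star)\le4\|h\|_\infty$ whenever $\|h\|_\infty\le r$. The proof is in Appendix A.

**Theorem 4.2 (Localization).** *Under Assumption 1, let $B$ be any basis of observations. Let $U_B$ have columns $(u_j)_{j\in B}$, and put $\kappa=\|U_B^{-1}\|_2^2$. Every even supported assignment admits max-balanced prices, and these satisfy*
$$d_{\rm H}(\Sigma_0,\Sigma^\star)\le d\log(3Nd^3\kappa^2).$$
*With probability at least $4/5$, Stage 1 returns a basis of observations with $\kappa\le20d^2$.*

When the data nearly split into complementary subspaces, many prices support the same assignment. Condition (4) selects the correct relative scale of those subspaces; see Appendix B.

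**Theorem 4.3 (Upper bound).** *Under Assumptions 1–2, let $0<\varepsilon\le1$. The protocol terminates almost surely, and its output always satisfies $d_{\rm H}(\widehat\Sigma,\Sigma^\star)\le\varepsilon$. In expectation it uses*
$$d^{O(1)}\lceil\log N/\log K\rceil+O(\log\log(4/\varepsilon))$$
*sweeps. Each has size $(dK)^{O(1)}$ and costs node $i$ at most $(N_i+\deg i)(dK)^{O(1)}$ operations. For a suitable $K$, the expected number of rounds is at most*
$$d^{O(1)}D\left(\left\lceil\frac{\log N}{\log(2DM)}\right\rceil+\log\log\frac4\varepsilon\right).$$
*All implied constants are absolute.*

Appendices C and D prove this theorem. With $K=2$ on a single machine, it computes the estimator to Hilbert distance $\varepsilon$ in $Nd^{O(1)}(\log N+\log\log(4/\varepsilon))$ expected real operations.

### 4.2 A lower bound for every graph

Say that a protocol *has accuracy $\varepsilon$* if, with probability at least $2/3$, every node outputs a matrix within Hilbert distance $\varepsilon$ of $\Sigma^\star$. This must hold for every dataset of at most $N$ observations satisfying Assumption 1, however it is partitioned. Let $Q^\star$ be the infimum, over semialgebraic protocols of accuracy $\varepsilon$, of the worst-case expected number of rounds.

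**Theorem 4.4 (Lower bound).** *Under Assumption 2, if $N\ge(8d)^4$ and $0<\varepsilon\le1$, then*
$$Q^\star\ge\frac D{216}\left\lceil\frac{\log N}{\log(2DM)}\right\rceil.$$
*This holds even with shared randomness, and even if only two nodes hold data.*

The proof, in Appendix E, uses data with widely separated magnitudes. On such data, each real message exposes at most one new magnitude.

**Corollary 4.5 (Round complexity).** *Fix $d\ge2$ and $0<\varepsilon\le1$. Uniformly over all networks satisfying Assumption 2 and all $N\ge(8d)^4$,*
$$Q^\star=\Theta\big(D\lceil\log N/\log(2DM)\rceil\big).$$

In fixed dimension the sample covariance takes $O(D)$ rounds. The second factor is thus the worst-case communication cost of replacing it by Tyler's estimator.

## 5 CONCLUSION

In fixed dimension and accuracy, we have determined the round complexity of pooled Tyler estimation for semialgebraic broadcast protocols on every known connected graph. Small curvature and extreme conditioning can be handled at a cost that does not depend on their severity, while logarithmic growth in the sample size is unavoidable. The sharp dependence on dimension and accuracy remains open.

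## A LEVERAGE SCORES AND THE NEWTON BASIN

Write $g(A)=\sum_{s\in A}g_s$, and write $\tau_t(A)$ for the sum of $\tau(t)$ over $A$. By Cauchy–Binet, $f$ is the log-partition function of the *volume sampling* distribution
$$\nu_t(B)\propto e^{t(B)}\det\big((x_s)_{s\in B}\big)^2,\qquad|B|=d.$$
Thus $|B\cap A|$ has mean $\tau_t(A)$ and variance
$$V_t(A)=\mathbf 1_A^\top L\mathbf 1_A=\sum_{s\in A,\,s'\notin A}P_{ss'}^2.$$
For an integer random variable $X$ and an independent copy $X'$,
$$\operatorname{dist}(\mathbb EX,\mathbb Z)\le\mathbb E|X-\mathbb EX|\le\mathbb E|X-X'|\le\mathbb E(X-X')^2=2\operatorname{Var}X.\tag{6}$$
Define the total flow of a vector $z$ by
$$\Lambda_t(z)=\sum_{\{s,s'\}}P_{ss'}^2|z_s-z_{s'}|=\int_{\mathbb R}V_t(\{z>\ell\})\,d\ell.$$
For an upper level set $A$ of $z$, the edges crossing $A$ contribute exactly $\mathbf 1_A^\top Lz\ge0$ to this sum. The key observation is that $O(d)$ such cuts control the whole sum.

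**Lemma A.1.** *Given $t$ and $z$, there is a list $\mathcal A$ of at most $12d$ upper level sets of $z$ such that*
$$\Lambda_{t'}(z)\le2\sum_{A\in\mathcal A}\mathbf 1_A^\top L(t')z$$
*for every $t'$ that satisfies $|\tau_{t'}(A)-\tau_t(A)|\le1/8$ on all upper level sets of $z$.*

*Proof.* Start with $\ell_1=\min z$. While $\ell_j<\max z$, let $\ell_{j+1}$ be the smallest value of $z$ with $\tau_t(\{\ell_j<z\le\ell_{j+1}\})>1/4$, or $\max z$ if there is none. The scores sum to $d$, so there are at most $4d$ intervals. For each, list the sets
$$\{z>\ell_j\},\qquad\{z>(\ell_j+\ell_{j+1})/2\},\qquad\{z\ge\ell_{j+1}\}.$$
The set $I_j=\{\ell_j<z<\ell_{j+1}\}$ has mass at most $1/4$ under $\tau_t$, hence at most $1/2$ under $\tau_{t'}$.

Evaluate everything at $t'$. Edges crossing a listed cut contribute at most $\Phi=\sum_{A\in\mathcal A}\mathbf 1_A^\top Lz$. Any other edge with nonzero flow has both ends in the same half of some $I_j$. For $s\in I_j$, let $\rho_s$ be the distance from $z_s$ to $\{\ell_j,\ell_{j+1}\}$. Such an edge satisfies $|z_s-z_{s'}|\le\rho_s+\rho_{s'}$.

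Since $P_{ss'}^2\le\tau_s\tau_{s'}$ and $\sum_{s'}P_{ss'}^2=\tau_s$, we have $\sum_{s'\in I_j}P_{ss'}^2\le\tau_s/2\le\sum_{s'\notin I_j}P_{ss'}^2$. The remaining edges in $I_j$ therefore contribute at most
$$\sum_{s\in I_j}\rho_s\sum_{s'\in I_j}P_{ss'}^2\le\sum_{s\in I_j,\,s'\notin I_j}P_{ss'}^2|z_s-z_{s'}|.$$
Every edge on the right crosses the first or third cut listed for $j$. Summing over $j$ gives at most $\Phi$. ∎

**Lemma A.2.** *For a connected family and a nonempty frozen set, suppose $\sum_sg_s=0$ and $|g(A)|\le\gamma V_t(A)$ for all $A$. Then $\|L(t)^{-1}g\|_\infty\le24d\gamma$.*

*Proof.* Fix $s\notin F$ and put $z=L^{-1}\mathbf 1_{\{s\}}$. By symmetry,
$$|(L^{-1}g)_s|=|z^\top g|=\Big|\int g(\{z>\ell\})\,d\ell\Big|\le\gamma\Lambda_t(z).$$
As $z$ vanishes on $F$, each upper level set or its complement avoids $F$. Together with $\mathbf 1^\top Lz=0$, this gives $|\mathbf 1_A^\top Lz|\le1$ on these sets. Lemma A.1 yields $\Lambda_t(z)\le24d$. ∎

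**Lemma A.3.** *For all $A,v,w$,*
$$|\nabla^3f(t)[\mathbf 1_A,v,w]|\le12\|v\|_\infty\|w\|_\infty V_t(A),\qquad V_{t+v}(A)\le e^{6\|v\|_\infty}V_t(A).$$

*Proof.* Let $Z,X,Y$ be the diagonal matrices of $\mathbf 1_A,v,w$. Differentiation shows that the third derivative equals
$$\operatorname{tr}\big[Z(XYP-XPYP-YPXP-PXYP+PXPYP+PYPXP)\big].$$
Partition $P=\begin{pmatrix}P_1&E\\E^\top&P_2\end{pmatrix}$ according to $A$, and let $X_1,Y_1$ be the first blocks of $X,Y$. Then $EE^\top=P_1-P_1^2$ and $\|E\|_F^2=V_t(A)$. In the block expansion, the terms not containing $E$ sum to
$$\operatorname{tr}(X_1Y_1EE^\top)-2\operatorname{tr}(X_1P_1Y_1EE^\top).$$
There are nine other terms, each containing $E$ and $E^\top$ once. Every one of these traces is at most $\|v\|_\infty\|w\|_\infty\|E\|_F^2$ in absolute value, which proves the first bound.

Adding a constant to $w$ does not change the third derivative. Taking $w=\mathbf 1_A-\frac12\mathbf 1$ gives $|\partial_vV_t(A)|\le6\|v\|_\infty V_t(A)$. Integration proves the second bound. ∎

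**Proof of Theorem 4.1.** Uniqueness follows from strict convexity of $f$ in the unfrozen coordinates. For $v$ vanishing on $F$, let $g=\tau(t+v)-\tau(t)-L(t)v$ and $\mathcal R(v)=L(t)^{-1}g$. The entries of $g$ sum to zero. Taylor's formula and Lemma A.3 give $|g(A)|\le6\|v\|_\infty^2e^{6\|v\|_\infty}V_t(A)$. By Lemma A.2,
$$\|\mathcal R(v)\|_\infty\le160d\,\|v\|_\infty^2\qquad\text{when }\|v\|_\infty\le1/60.$$
The point $t+v$ is a solution exactly when $h=v+\mathcal R(v)$. This proves (b).

If $\|h\|_\infty\le r$, the map $v\mapsto h-\mathcal R(v)$ sends the ball of radius $2\|h\|_\infty$ into itself. Brouwer's theorem gives a solution in this ball, with $\|v-h\|_\infty\le640d\|h\|_\infty^2$. Since $|\log(1+h_s)-h_s|\le h_s^2$, part (a) follows. ∎

**Lemma A.4.** *If $|\tau_t(A)-\tau_{t'}(A)|\le\delta\le1/8$ for all $A$, then $d_{\rm TV}(\nu_t,\nu_{t'})\le24d\delta$.*

*Proof.* Put $v=t'-t$ and $t_\xi=t+\xi v$ for $0\le\xi\le1$. For each upper level set $A$ of $v$, the function $\tau_{t_\xi}(A)$ has derivative $\mathbf 1_A^\top L(t_\xi)v\ge0$ and total increase at most $\delta$. One list $\mathcal A$ from Lemma A.1 is therefore valid along the whole segment.

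We have $\partial_\xi\nu_{t_\xi}(B)=\nu_{t_\xi}(B)(v(B)-\mathbb Ev(B))$. Decomposing $v$ into level sets and applying (6) gives $\mathbb E|v(B)-\mathbb Ev(B)|\le2\Lambda_{t_\xi}(v)$. Hence
$$d_{\rm TV}(\nu_t,\nu_{t'})\le\int_0^1\Lambda_{t_\xi}(v)\,d\xi\le2\sum_{A\in\mathcal A}\big(\tau_{t'}(A)-\tau_t(A)\big)\le24d\delta.\qquad∎$$

## B PROOF OF THEOREM 4.2

### B.1 Choosing the basis

We use the following result of Dadush & Ramachandran (2024, Theorem 2.4 and Section 1.3). Given $n'$ vectors spanning $\mathbb R^d$ and a tolerance $\varepsilon'$, their algorithm performs $\operatorname{poly}(n',\log(1/\varepsilon'))$ arithmetic operations and comparisons. It returns either positive weights with $\|\tau-(d/n')\mathbf 1\|_2\le\varepsilon'$, or a subset $A$ of rank less than $d|A|/n'$.

Set $\eta=10^{-3}d^{-2}$, $n=10^8d^6$ and $n'=(1+2\eta)n$. Stage 1 samples $n$ observations independently and uniformly, and adds the vectors $(1,j,\dots,j^{d-1})$ for $1\le j\le2\eta n$. It runs the cited algorithm with $\varepsilon'=\eta/n'$ and draws $B$ from the resulting distribution $\nu_t$ by sequential conditioning. The stage fails if no weights are returned or if $B$ contains an added vector.

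Let $G=(d/n)\sum u_su_s^\top$, summed over the sample. By (2), $\mathbb E\|G-I\|_F^2\le d^2/n=\eta^2/100$. Thus $\|G-I\|_2\le\eta$ with probability at least $0.99$. Assume this event. A subspace of dimension $k<d$ contains at most $(1+\eta)nk/d$ sample points and at most $k$ added vectors. The total is at most $n'k/d$, so the algorithm returns weights.

For comparison, let $t'$ give sample point $s$ the weight $1/(x_s^\top(\Sigma^\star)^{-1}x_s)$, and give each added vector a weight $\zeta>0$. As $\zeta\downarrow0$, the score of sample point $s$ tends to $(d/n)u_s^\top G^{-1}u_s>d/n'$. For small $\zeta$, only added vectors have score below $d/n'$, and their total deficit is at most $2\eta d$. Hence $|\tau_t(A)-\tau_{t'}(A)|\le3\eta d$ for all $A$.

By Lemma A.4, and letting $\zeta\downarrow0$, the distribution $\nu_t$ is within total variation $0.072$ of volume sampling on the sampled unit vectors $u_s$. Under the latter distribution,
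$$\mathbb E\|U_B^{-1}\|_F^2\le n\operatorname{tr}\big((nG/d)^{-1}\big)\le2d^2.$$
Indeed, $\det(U_B)^2\|U_B^{-1}\|_F^2$ is the sum of the Gram determinants of the $(d-1)$-subsets of $B$. Each such subset lies in at most $n$ bases, and Cauchy–Binet gives the bound. Markov's inequality now gives $\kappa\le20d^2$ with overall probability at least $1-0.01-0.072-0.1>4/5$.

### B.2 Balanced prices

Consider an even supported assignment and the directed graph with arcs $C_{ij}>0$. If no arc left a nonempty proper set $J$, at least $N|J|/d$ observations would lie in $\operatorname{span}\{x_j:j\in J\}$. Assumption 1 excludes this, so the graph is strongly connected.

Schneider & Schneider (1991) prove that every strongly connected weighted digraph can be max-balanced. They compute the balancing in polynomial time using maximum cycle means. In multiplicative form, this gives (4) with $d^{O(1)}$ arithmetic operations, comparisons, and roots of order at most $d$.

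Prices support the assignment exactly when all *gains* $C_{ij}p_j/p_i$ are at most one. Max-balanced prices have this property. Otherwise, take an arc of gain greater than one and apply (4) to the set reachable from its head through such arcs. This set must contain the tail, so there is a cycle of gains greater than one. But cycle products do not depend on the prices, and supporting prices exist.

The construction of $\Sigma_0$ is equivariant under invertible linear maps. It is also unchanged by rescaling observations, with the corresponding rescaling of prices. We may therefore assume $x_s=u_s$ and $\Sigma^\star=I$. Then $\sum_ja_{sj}^2\le\kappa$ and $\kappa\ge1$.

Suppose $\min_Jp=\Gamma\max_{B\setminus J}p$ for some nonempty proper $J$. We claim that
$$\Gamma\le3Nd^3\kappa^2.\tag{7}$$
We may assume $\Gamma>Nd^3\kappa$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{u_j:j\in B\setminus J\}$, and put $\pi_s=\|u_s-\Pi u_s\|_2^2$. The triangle inequality and (2) give
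$$\pi_s\le d^2\max_{j\in J}a_{sj}^2,\qquad\sum_s\pi_s=N|J|/d.\tag{8}$$

Let $A$ be the set of observations whose tokens all lie in $J$. Evenness gives $|A|\le N|J|/d$. For $s\notin A$, support gives $\max_{j\in J}a_{sj}^2\le\kappa/\Gamma$. Therefore
$$\delta:=\sum_{s\notin A}\pi_s\le Nd^2\kappa/\Gamma<1/d.$$
By (8), $N|J|/d\le|A|+\delta$. Both $N|J|/d$ and $|A|$ are multiples of $1/d$, so they are equal. Thus the tokens in $J$ are exactly those of $A$, and
$$\sum_{s\in A}\|\Pi u_s\|_2^2=\delta.\tag{9}$$
Moreover $\delta>0$, since otherwise the range of $\Pi$ would violate Assumption 1.

*Arcs entering $J$.* Some $s\notin A$ has $\pi_s\ge\delta/N$. By (8), a token of this observation gives an entering arc with gain at least $\Gamma\delta/(Nd^2\kappa)$.

*Arcs leaving $J$.* Let $s\in A$ have a token in class $i\in J$. By (9), $\pi_s\ge1/2$, so support and (8) give $p_ia_{si}^2\ge\min_Jp/(2d^2)$. A basis observation can only be assigned to its own class, so $J\subseteq A$. Using (9) and Cauchy–Schwarz,
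$$\Big\|\sum_{j\in B\setminus J}a_{sj}u_j\Big\|_2=\Big\|\Pi u_s-\sum_{j\in J}a_{sj}\Pi u_j\Big\|_2\le2\sqrt{\kappa\delta}.$$
Hence $a_{sj}^2\le4\kappa^2\delta$ for $j\in B\setminus J$. Every leaving arc has gain at most $8d^2\kappa^2\delta/\Gamma$.

Comparing the two bounds through (4) cancels $\delta$ and gives $\Gamma^2\le8Nd^4\kappa^3$. This proves (7). Apply (7) to consecutive sorted prices. Since $\Sigma_0=U_B\operatorname{diag}(p)^{-1}U_B^\top$,
$$d_{\rm H}(\Sigma_0,I)\le\log(d\kappa)+(d-1)\log(3Nd^3\kappa^2)\le d\log(3Nd^3\kappa^2).\qquad∎$$

## C COMPUTING THE ASSIGNMENT

**Lemma C.1.** *Under Assumption 1, for any basis of observations, an even supported assignment and its matrix $C$ can be found in $O(\lceil\log N/\log K\rceil)$ expected sweeps of size $(dK)^{O(1)}$.*

*Proof.* Give the tokens distinct identifiers. Start with $p=\mathbf 1$ and put each token in a best class. Let $e_j$ be the size of class $j$ minus $N$. Initially $\|e\|_2\le2dN$. We reduce this norm in batches.

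At the start of a batch, put
$$E=\|e\|_2,\qquad\gamma=E/(2Kd^2),\qquad\ell=16K^2d^4\gamma.$$
For $i\ne j$, let *list $(i,j)$* order the tokens then in class $i$ by decreasing $a_{sj}^2/a_{si}^2$, breaking ties by identifier. Suppose first that $\gamma\ge100$.

*Moves.* Fix a nonempty proper set $J\subset B$. The *key* of a token of $s$ in class $i\in J$ is
$$p_ia_{si}^2\big/\max_{j\notin J}p_ja_{sj}^2\in[1,\infty],$$
again with ties broken by identifier. A move chooses a finite key and divides the prices in $J$ by its value. It sends all tokens up to that key to their best classes outside $J$, breaking ties by class index. The new prices support the new assignment.

Call the move *good* if $\min_Je-\max_{B\setminus J}e\ge\gamma$ and it transfers $k\in[\gamma/8,\gamma/2]$ tokens. A good move lowers $\|e\|_2^2$ by at least $2\gamma k-2k^2\ge\gamma^2/8$. Any sequence of good moves therefore has length at most $32K^2d^4$ and makes at most $\ell$ transfers.

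When a token first leaves class $i$ for class $j$, every earlier token in list $(i,j)$ has already moved, or has a smaller key and moves with it. So good moves touch only the first $\ell$ tokens of the lists.

Whenever $J$ has a gap of at least $\gamma$, we have $e(J)\ge\gamma|J|(d-|J|)/d\ge\gamma/2$. By Assumption 1, fewer than $N|J|$ tokens have infinite keys. Moving the first $\lfloor\gamma/2\rfloor$ tokens in key order is thus a good move. In particular, these tokens lie in the list prefixes just described.

*Simulating a batch.* Mark tokens independently with probability $50d/\ell$. Cut each list at its $100d$-th mark, keeping it whole if it has fewer marks. By Chernoff's bound, with probability at least $0.9$ the union $Z$ of the resulting prefixes contains the first $\ell$ tokens of every list and has size at most $4d^2\ell$. Then $|Z|/\gamma\le(dK)^{O(1)}$.

The root learns $|Z|$ and collects independent uniform samples from $Z$, two samples for each of $32K^2d^4+1$ iterations. It can apply any sequence of moves to a sampled token. In each iteration, it uses one fresh sample to estimate the current $e$. If the sorted estimate has a gap of at least $3\gamma/2$, it takes $J$ above that gap. It then uses the second sample to estimate the counting function of keys in $Z$, and moves up to the first key whose estimated count reaches $\gamma/4$.

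By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, samples of size $(dK)^{O(1)}$ make all these estimates accurate to $\gamma/100$ with probability at least $0.9$. Each move then transfers between $0.24\gamma$ and $0.26\gamma+1$ tokens, so it is good. When no estimated gap remains, $\|e\|_2\le\frac32\gamma d^{3/2}\le E/K$.

The root broadcasts the moves and verifies this inequality by an exact count. It discards the batch if the simulation or the verification fails. Each attempt takes $O(1)$ sweeps and succeeds with probability at least $0.8$.

*Finishing.* Once $\gamma<100$, we have $E<200Kd^2$, and we use successive shortest paths. From a class with $e_i>0$, some class with $e_j<0$ is reachable through positive entries of the current $C$. Otherwise the span of the reachable classes would violate Assumption 1.

Along a simple path of maximum product, transfer one token attaining $C$ on each arc. The assignment stays supported: price each reachable class by the reciprocal of its maximum path product, and multiply the other prices by a large constant. There are at most $dE$ augmentations, each making fewer than $d$ transfers. The first $\lceil d^2E\rceil+1$ tokens of each list therefore determine every matrix $C$ that occurs. The root collects them in one sweep and finishes locally. ∎

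## D REFINEMENT AND PROOF OF THEOREM 4.3

### D.1 Following a path

Let the targets $\beta(\theta)$ be affine in $\theta\in[0,1]$. Suppose that their solutions $t(\theta)$, with fixed frozen coordinates, form a curve of sup-norm length $\ell$. A *path step* chooses the smallest $\theta'\in[0,1]$ whose Newton direction satisfies $\|h(\theta')\|_\infty\le r$, and applies (5).

Suppose the iterate is within $r/10$ of $t(\theta)$. Theorem 4.1 gives $\theta'\le\theta$ and $\|t^+-t(\theta')\|_\infty\le r/100$. If $\theta'>0$, then $\|h(\theta')\|_\infty=r$, and so $\|t(\theta')-t(\theta)\|_\infty\ge r/2$. Starting within $r/10$ of $t(1)$, we thus reach $\theta'=0$ in at most $2\ell/r+1$ steps.

Each step takes $O(1)$ sweeps of size $O(d^4)$. The first computes $S=S(t)$. With $Y=\sum_{s\notin F}h_se^{t_s}x_sx_s^\top$, the Newton equations read
$$h_s=\frac{\beta_s-\tau_s+e^{t_s}x_s^\top S^{-1}YS^{-1}x_s}{\tau_s},\qquad s\notin F.$$
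Substitution into the definition of $Y$ gives a linear system in $d(d+1)/2$ unknowns whose coefficients are sums over observations. Its solutions correspond bijectively to those of the Newton equations, so it has exactly one. The solution is affine in $\theta$. Each constraint $|h_s(\theta)|\le r$ defines a subinterval of $[0,1]$, and one more sweep finds the largest left endpoint.

### D.2 Two short paths

Put $R=d_{\rm H}(\Sigma_0,\Sigma^\star)$, and choose $\alpha>0$ with $\alpha\Sigma^\star\preceq\Sigma_0\preceq\alpha e^R\Sigma^\star$.

**The first path makes the residual small.** Add frozen copies of the basis vectors with weights $1/p_j$. They contribute $\Sigma_0$ to $S$. Give the data the targets $(1-\lambda)c$, with $\lambda$ decreasing from $\lambda_0=1-r/(100d)$ to $\lambda_1=1/(6dN)$.

The map $\mathcal T$ is homogeneous and preserves the Loewner order. So $\Sigma\mapsto\Sigma_0+(1-\lambda)\mathcal T(\Sigma)$ preserves the compact convex set
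$$\alpha\Sigma^\star/\lambda\preceq\Sigma\preceq\alpha e^R\Sigma^\star/\lambda,\tag{10}$$
and has a fixed point $\Sigma_\lambda$ there. The weights $e^{t_s}=(1-\lambda)c/(x_s^\top\Sigma_\lambda^{-1}x_s)$ solve the target equations. By the implicit function theorem, they depend smoothly on $\lambda$.

Since $\mathcal T(\Sigma)\preceq d\Sigma$, we have $\Sigma_0\preceq\Sigma_{\lambda_0}\preceq e^{r/50}\Sigma_0$. Substituting $\Sigma_0$ for $\Sigma_{\lambda_0}$ in the weights gives a valid starting point.

The inverse of a grounded Laplacian is entrywise nonnegative. Hence all weights, and with them $\Sigma_\lambda$, increase as $\lambda$ decreases. For $\lambda'<\lambda$,
$$0\le t_s(\lambda')-t_s(\lambda)\le\log\frac{1-\lambda'}{1-\lambda}+\log\frac{\det\Sigma_{\lambda'}}{\det\Sigma_\lambda}.$$
The right side telescopes. By (10), the path has length $O(d(R+\log N))$.

At its end, take $O(\log N)$ further Newton steps to reduce the error below $\lambda_1$. Remove the added vectors, and call the remaining logarithmic weights $t^1$. Removal only increases leverage scores, so $\tau_s(t^1)\ge e^{-2\lambda_1}(1-\lambda_1)c\ge(1-3\lambda_1)c$. The vector $g=\tau(t^1)-c\mathbf 1$ sums to zero, and therefore
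$$|g(A)|\le3d\lambda_1=1/(2N)\qquad\text{for all }A.\tag{11}$$

**The second path removes the remaining error.** Freeze one observation, and shift $t^\star$ by a constant so that it agrees with $t^1$ there. By (10), $\|t^1-t^\star\|_\infty\le R':=R+1$. Use the targets $\beta(\theta)=c\mathbf 1+\theta g$.

In the unfrozen coordinates, $f(t)-\beta(\theta)^\top t$ is strictly convex and has a minimizer for $\theta=0$ and $\theta=1$. It is therefore coercive at both endpoints, and hence for all $\theta\in[0,1]$. So the solutions $t(\theta)$ exist, and $\dot t=L(t(\theta))^{-1}g$.

Under $\nu_{t(\theta)}$, the mean of $|B\cap A|$ is $d|A|/N+\theta g(A)$. By (11), its distance from the integers is at least $\theta|g(A)|$. Then (6) gives $\theta|g(A)|\le2V_{t(\theta)}(A)$, and Lemma A.2 gives
$$\|\dot t(\theta)\|_\infty\le48d/\theta.$$

Near $\theta=0$ we use a second estimate. Integrate $|\mathbf 1_A^\top Lv|\le2\|v\|_\infty V(A)$ along the segment from $t^\star$ to $t^1$. By Lemma A.3,
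$$|g(A)|\le2R'e^{6R'}V_{t^\star}(A)\le e^{8R'}V_{t^\star}(A).$$
Let $\theta_0=re^{-8R'}/(24d)$. For $\theta\le\theta_0$, Lemma A.2 and Theorem 4.1(a), applied at $t^\star$, give $\|t(\theta)-t^\star\|_\infty\le2r$. Thus $V_{t(\theta)}\ge V_{t^\star}/2$ and $\|\dot t\|_\infty\le48de^{8R'}$ on this range. The length of the path is at most
$$2r+48d\log(1/\theta_0)=O(d(R+\log N)).$$

Altogether, $O(d^2(R+\log N))$ steps bring the iterate within $r/100$ of $t^\star$. By Theorem 4.1, another $O(\log\log(4/\varepsilon))$ steps give $\|t-t^\star\|_\infty\le\varepsilon/2$, and hence $d_{\rm H}(S(t),\Sigma^\star)\le\varepsilon$.

### D.3 Performing many steps at once

We now batch all steps before the final $O(\log\log(4/\varepsilon))$. Treat the two paths and the intermediate Newton steps as three separate runs. Give each step a tolerance $\rho$. It equals $r$ on the paths. In the intermediate run it starts at $r$ and is halved at every step, and $\theta=0$ throughout.

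Represent the iterate by a *state* $(\Sigma,\vartheta)$, through
$$e^{t_s}=\beta_s(\vartheta)/(x_s^\top\Sigma^{-1}x_s),\qquad s\notin F.$$
The state $(S(t(\theta)),\theta)$ represents $t(\theta)$ exactly. We maintain that $\Sigma$ and each $\beta_s(\vartheta)$ are within factors $e^{\pm\rho/50}$ of their exact values, in Loewner order for $\Sigma$. The represented iterate is then within $\rho/25$ of $t(\theta)$, so the analysis of Section D.1 applies. The initial states $(\Sigma_0,1)$ and $(S(t^1),1)$ of the two paths satisfy the invariant.

By Theorem 4.1, a step has $\|h\|_\infty\le\rho$ and ends within $\rho'/100$ of its solution, where $\rho'$ is the next tolerance. Let $\Sigma=HH^\top$ be the Cholesky factorization. Then $S(t^+)=H(I+\rho X)H^\top$ with $\|X\|_2\le2$.

Round the entries of $X$ to multiples of $10^{-3}/d$. Round $\theta'$ to a grid of mesh $d^{-O(1)}$ containing zero. These roundings restore the invariant. For $\theta'$, this holds because $\beta_s/c$ is affine with values in $[r/(100d),2]$ on both paths, and no rounding occurs in the intermediate run.

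The next state is therefore one of at most $W=\exp(d^{O(1)})$ candidates, which every node can list from the current state. If $K\ge W$, the nodes list the at most $2K$ states reachable within $j=\lfloor\log K/\log W\rfloor$ steps. They evaluate a step from all these states in parallel, ignoring any where it is undefined. The root then reads off $j$ steps of the actual trajectory. If $K<W$, they perform a single step.

In both cases, $O(1)$ sweeps of size $(dK)^{O(1)}$ either finish the run or perform at least $\log K/(2\log W)$ steps.

### D.4 Completing the proof

By Theorem 4.2, with probability at least $4/5$ an attempt has $R=O(d\log N)$. It then needs $O(d^3\log N)$ steps before the final Newton steps. Use this bound as the restart budget. The expected number of attempts is at most $5/4$. The analysis of Section D.2 holds for every $R$, so every attempt that finishes is correct.

Lemma C.1 and Section D.3 give the stated number of sweeps. Each sweep processes every local observation, and the data from every child, with $(dK)^{O(1)}$ operations. The root's additional work is also $(dK)^{O(1)}$.

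Finally, let $(dK)^{c_0}$ bound the sweep size, and take $K=\max\{2,\lfloor(DM)^{1/c_0}\rfloor\}$. Then $\log K=\Omega(\log(2DM))$, and by (3) each sweep takes $d^{O(1)}D$ rounds. ∎

## E PROOF OF THEOREM 4.4

### E.1 Hard instances

Put $q=\lfloor\log_2(N/(2d^2))\rfloor$ and $n=2^q$. Since $N\ge(8d)^4$, we have $q\ge12$ and $q\ge\frac12\log_2N$.

Choose two nodes, Alice and Bob, at distance $D$. Each holds an increasing list of $n$ positive values, and the merged list is $y_1<\dots<y_{2n}$. For each value $y$, its owner holds the observations $(1,y\xi)$, where $\xi$ ranges over the $2(d-1)$ signed coordinate vectors of $\mathbb R^{d-1}$. Alice also holds $(d-2)n$ copies of each $(0,\xi)$. There are $2d(d-1)n\le N$ observations.

By symmetry and the identity $\operatorname{tr}(\Sigma^{-1}\mathcal T(\Sigma))=d$, the matrix $\operatorname{diag}(1,\sigma,\dots,\sigma)$ solves (1) exactly when $\sum_j\sigma/(\sigma+y_j^2)=n$. Equivalently,
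$$\sum_{j\le n}\frac{y_j^2}{\sigma+y_j^2}=\sum_{j>n}\frac\sigma{\sigma+y_j^2}.\tag{12}$$
This equation has a unique positive root.

The family is connected. In the inner product defined by the inverse of this matrix, observations with the same $\xi$ have positive inner product. For $\xi\ne\xi'$, the inner product of $(1,y\xi)$ and $(1,y\xi')$ is $1$ or $1-y^2/\sigma$, which is nonzero for some value $y$.

Assumption 1 follows. Indeed, taking the trace of (2) against the projection onto a proper nonzero subspace $V$ gives the weak occupancy inequality. Equality would put every $u_s$ in $V\cup V^\perp$, contradicting connectedness.

Now take $y_j=\exp(T^j)$ with $T\to\infty$. Comparing the sides of (12) at $y_{n+1}$ and at $y_{n+1}^2$ gives $y_{n+1}\le\sigma\le y_{n+1}^2$ for large $T$. Any output within Hilbert distance one therefore satisfies
$$\log(\widehat\Sigma_{22}/\widehat\Sigma_{11})=\Theta(T^{n+1}).\tag{13}$$

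It remains to choose how the two lists interleave. Call a position in either list an *entry*. Draw $\omega\in\{0,1\}^q$ uniformly, and start with a *window* containing all entries. At each bit, split Alice's part of the window into lower and upper halves $A^-,A^+$, and Bob's part into $B^-,B^+$.

- If the bit is $0$, the new window is $A^+\cup B^-$, with $A^-$ immediately below it and $B^+$ immediately above it.
- If the bit is $1$, the new window is $A^-\cup B^+$, with $B^-$ immediately below it and $A^+$ immediately above it.

The last two entries receive ranks $n$ and $n+1$, Alice's first. An entry in the window survives the next bit with probability $1/2$. Once it leaves, its order relative to every other entry is fixed.

### E.2 Reduction to blocks of messages

Suppose a protocol of accuracy one has worst-case expected cost $\bar Q$. Stop it after $Q=\lfloor3\bar Q\rfloor$ rounds. By Markov's inequality, Alice's output is still correct with probability at least $1/3$.

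Fix the seed. A broadcast by Alice in round $j$ is a semialgebraic function of her values and Bob's broadcasts through round $j-D$. The same holds with the roles exchanged. Her output depends only on her values and Bob's broadcasts through round $Q-D+1\le D\lfloor Q/D\rfloor$.

Grouping the rounds in intervals of length $D$ gives a two-party protocol with $2\lfloor Q/D\rfloor$ *blocks*. Each block consists of $DM$ real messages from one party. Append a last block in which Alice sends $\widehat\Sigma_{22}/\widehat\Sigma_{11}$, or zero if this is undefined.

### E.3 What a real message can expose

Along the curve $y_j=\exp(T^j)$, every nonzero polynomial has a dominant monomial. Every semialgebraic condition is therefore eventually true or eventually false. The germs at $T=\infty$ of semialgebraic functions of $y$ form an ordered field $\mathbb K$. It is the real closure of $\mathbb R(y_1,\dots,y_{2n})$ and has transcendence degree $2n$.

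Every nonzero $g\in\mathbb K$ satisfies a polynomial equation over $\mathbb R[y]$, and two terms of that equation must have comparable size. Hence $|g|=\Theta(\prod_jy_j^{\alpha_j})$ for some rational exponents. Define the *level* of $g$ as the largest $j$ with $\alpha_j\ne0$, if there is one. Let $\operatorname{lev}(\mathbb F)$ be the set of levels occurring in a subfield $\mathbb F$.

**Lemma E.1.** *For every real closed field $\mathbb F$ with $\mathbb R\subseteq\mathbb F\subseteq\mathbb K$, the number $|\operatorname{lev}(\mathbb F)|$ equals the transcendence degree of $\mathbb F$ over $\mathbb R$.*

*Proof.* Two germs with distinct levels outside $\operatorname{lev}(\mathbb F)$ are algebraically independent over $\mathbb F$, because any nonzero polynomial in them has a single dominant term. An extension of transcendence degree one therefore adds at most one level. There is a chain of $2n$ such real closed extensions from $\mathbb R$ to $\mathbb K$ passing through $\mathbb F$. It gains $2n$ levels in total, so every extension adds exactly one. ∎

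Let $\mathbb F_k$ be the real closure of the field generated over $\mathbb R$ by the first $k$ messages. Define $\mathbb A_k$ and $\mathbb B_k$ in the same way after also adjoining Alice's or Bob's values. Call an entry *exposed* at time $k$ if its rank belongs to $\operatorname{lev}(\mathbb F_k)$.

By induction, the levels of $\mathbb A_k$ are exactly the exposed ranks and Alice's ranks, and likewise for Bob. The case $k=0$ is Lemma E.1. A message in $\mathbb F_{k-1}$ changes no field. Any other message from Alice lies in $\mathbb A_{k-1}=\mathbb A_k$ and adds exactly one level to $\mathbb F_{k-1}$. That level must be one of her unexposed ranks, and it is also the only level gained by Bob's field. Messages from Bob are symmetric.

**Lemma E.2.** *Suppose every entry exposed at time $k$ under $\omega$ has the same order relative to all other entries under $\omega'$. Then the same entries are exposed at time $k$ under $\omega'$. If the next block begins after message $k$, it also exposes the same entries in both runs.*

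*Proof.* Use primes for the second run. We construct by induction isomorphisms of ordered fields $\phi:\mathbb A_k\to\mathbb A_k'$ and $\psi:\mathbb B_k\to\mathbb B_k'$. They fix $\mathbb R$ and send the party's values and the messages to their counterparts. For $k=0$ they exist, because the dominant monomial of a polynomial in one party's values is determined by the order of that party's list.

Such maps agree on $\mathbb F_k$, since an order-preserving isomorphism extends uniquely to real closures. They also match levels by entry. To see this, note that a germ tends to $+\infty$ exactly when it exceeds every real number. Two such germs have the same level exactly when each is bounded by a power of the other. This settles a party's own entries. For an exposed entry of the other party, use a representative in $\mathbb F_k$, where the maps agree. In particular, the exposed entries coincide in the two runs.

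For the inductive step, suppose Alice sends message $m_k$. Isomorphisms of real closed fields over $\mathbb R$ commute with semialgebraic functions, so $\phi(m_k)=m_k'$. If $m_k\in\mathbb F_{k-1}$, both maps remain valid.

Otherwise, choose $g\in\mathbb F_k$ tending to $+\infty$ at the newly exposed level, and put $g'=\phi(g)$. The levels of $g$ and $g'$ belong to the same entry of Alice. They are absent from $\mathbb B_{k-1}$ and $\mathbb B_{k-1}'$, respectively. An element of $\mathbb B_{k-1}$ exceeds $g$ exactly when it tends to $+\infty$ at a higher level. By the hypothesis on relative order, $\psi$ therefore carries the cut defined by $g$ to the cut defined by $g'$.

Over a real closed field, the cut of a new element determines the ordered extension it generates. Hence $\psi$ extends to the real closures with $g\mapsto g'$. By transcendence degree, $\mathbb F_k$ is the real closure of $\mathbb F_{k-1}(g)$. The extended map is thus an isomorphism $\mathbb B_k\to\mathbb B_k'$ that agrees with $\phi$ on $\mathbb F_k$. It sends $m_k$ to $m_k'$, completing the induction.

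Finally, Alice's field does not change during one of her blocks. The map $\phi$ available at the start of the block sends all its messages to their counterparts. It therefore matches the entries they expose. The argument for Bob is symmetric. ∎

### E.4 Counting blocks

Keep the seed fixed. Let $H_j$ be the least number of bits of $\omega$ after which all entries exposed by the first $j$ blocks have left the window. Set $H_j=q$ if this never happens. Thus $H_0=0$.

Lemma E.2 applies to every $\omega'$ that agrees with $\omega$ in its first $H_j$ bits. So $H_j$ is a stopping time, and those bits determine the entries exposed by block $j+1$. A block of $k$ messages exposes at most $k$ new entries. Each survives $i$ further bits with conditional probability at most $2^{-i}$. Therefore
$$\mathbb E(H_{j+1}-H_j)\le\sum_{i\ge0}\min\{1,k2^{-i}\}.$$
The sum is at most $3\log_2(2DM)$ for $k=DM$, and it equals $2$ for the last block. The final value $H$ thus satisfies
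$$\mathbb EH\le6\lfloor Q/D\rfloor\log_2(2DM)+2.\tag{14}$$

For each seed and each $\omega$, correctness of Alice's output is a semialgebraic condition on $y$. It is therefore eventually constant in $T$. By dominated convergence, the output is eventually correct with probability at least $1/3$ over the seed and $\omega$.

On this event, (13) shows that the last message has level $n+1$. The entry of that rank is exposed and never leaves the window, so $H=q$. Averaging (14) over the seed gives
$$q/3\le6\lfloor Q/D\rfloor\log_2(2DM)+2.$$
Since $q\ge12$ and $q\ge\frac12\log_2N$, the integer $72\lfloor Q/D\rfloor$ is at least $\log N/\log(2DM)$. It is therefore at least the ceiling of this ratio. The theorem follows from $Q\le3\bar Q$. ∎
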